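\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{setup}{Set-up}

\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\re}{\mathbb{R}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\Score}{\mathtt{Score}}
\DeclareMathOperator{\tr}{\mathsf{tr}}
\def\bfSigma{\boldsymbol{\Sigma}}
\def\bfXi{\boldsymbol{\Xi}}
\def\bfA{\mathbf{A}}
\def\bfD{\mathbf{D}}
\def\bfI{\mathbf{I}}
\def\bfM{\mathbf{M}}
\def\bfP{\mathbf{P}}
\def\bfQ{\mathbf{Q}}
\def\bfR{\mathbf{R}}
\def\bfW{\mathbf{W}}
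\def\bfY{\mathbf{Y}}
\def\ba{\boldsymbol{a}}
\def\bb{\boldsymbol{b}}
\def\bg{\boldsymbol{g}}
\def\bu{\boldsymbol{u}}
\def\bv{\boldsymbol{v}}
\def\bx{\boldsymbol{x}}
\def\bz{\boldsymbol{z}}
\def\calM{\mathcal{M}}
\def\mbB{\mathbb{B}}
\def\sfC{\mathsf{C}}

\title{A first-moment filter for heavy-tailed corrupted regression:\\
a short proof of the Oliveira--Rico--Thompson theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $y=\langle\bx,\bb^*\rangle+\xi$, where $\bx\in\re^p$ is $L^4$--$L^2$
hypercontractive with constant $L$ and has an unknown covariance $\bfSigma$ of
condition number $\kappa$, and where $\xi\bx$ is centered with an unknown
covariance $\bfXi$. The main theorem of Oliveira, Rico and Thompson (2022)
states that $\bb^*$ can be efficiently estimated from an $\epsilon$-corrupted
sample, with confidence $1-\delta$, at the rate
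$\Vert\bfSigma^{-1}\Vert\Vert\bfXi\Vert^{1/2}
(\frac{p+\log(1/\delta)}{n}+\epsilon)^{1/2}$.
We give a short proof from first principles. The estimator alternates weighted
least squares with a reweighting of buckets, driven by first absolute moments
of the bucket gradients instead of their variances. All the concentration it
needs comes from a single inequality for a resolvent potential. The proof also
weakens the hypotheses to $n\gtrsim L^4\kappa(p+\log(1/\delta))$ and
$\epsilon\lesssim1/(L^4\kappa)$. The algorithm is deterministic, and its only
tuning parameter is the number of buckets.
\end{abstract}

\section{Introduction}

Ordinary least squares has poor confidence bounds under heavy tails, and one
corrupted observation can move it arbitrarily far. Since \cite{DKKLMS,LRV},
much effort has gone into finding substitutes for such classical estimators
that are accurate in high dimension and run in polynomial time.

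This paper concerns linear regression in the setting of Oliveira, Rico and
Thompson \cite{ORT}. Labels and features are heavy-tailed and adversarially
corrupted, the noise may depend on the features, and no covariance matrix is
known. We prove their main theorem by means of a different estimator. The
result and its proof have the following features.
\begin{itemize}
\item[\rm a)] \emph{Full strength.} We obtain the error bound and confidence
level of \cite[Theorem 1.1]{ORT} under weaker conditions, in which $\kappa$
replaces $\kappa^2$ and $p$ replaces $p\log p$.
\item[\rm b)] \emph{An elementary proof.} We invoke no result from \cite{ORT},
from robust mean estimation, or from the theory of empirical processes or
random matrices. Linear algebra and the inequalities of Markov, H\"older and
Minkowski suffice.
\item[\rm c)] \emph{A deterministic spectral algorithm.} The estimator is
computed from linear systems and matrix powers. Its operation count is bounded
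by a polynomial in $(n,p)$ alone. We make no claim of nearly linear time.
\item[\rm d)] \emph{No prior information.} The algorithm needs no starting
point and no bound on $\bfSigma$, $\bfXi$, $L$ or $\bb^*$.
\end{itemize}

\subsection{Related work}

The closest work is \cite{ORT}, which builds on the spectral methods of
\cite{LLVZ,Dep}. Its estimator begins with a median of least-squares fits and
a pruning step. It then runs two nested descent loops, each of which calls a
multiplicative weights routine followed by randomized rounding. Lepski's
method is applied on top to adapt to $\Vert\bfXi\Vert$. The analysis uses
Bousquet's inequality, symmetrization and contraction, a matrix Bernstein
inequality, a PAC-Bayesian inequality and a regret bound. None of these
stages or tools appears below.

Another line of work feeds a robust mean estimator into gradient descent
\cite{PSBR,CATJFB,JLST}. With noise independent of the features, the
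algorithms of \cite{CATJFB,JLST} are faster than ours for fixed
$(\epsilon,\kappa)$, and use $\tilde O(p/\epsilon)$ observations when
$\epsilon\kappa^2\lesssim1$. The range $\epsilon\kappa\lesssim1$ was reached in
\cite{JLST} with a sample size quadratic in $p$, and recently in \cite{ABCS}
with $\tilde O(p/\epsilon^4)$ observations for Gaussian features. The latter
paper also gives evidence that efficient algorithms need a condition of this
kind when the sample is small.

Our scheme of fitting, scoring the gradients and discounting high scores is
that of \textsc{Sever} \cite{Sever}; see also \cite{JLST,ABCS}. The usual score
is a \emph{squared} projection of a gradient, which brings in the sums
$\frac1n\sum_\ell\langle\bx_\ell,\bu\rangle^2\langle\bx_\ell,\bv\rangle^2$.
Even for standard Gaussian features, a single observation makes their supremum
over unit $\bu,\bv$ of order $p^2/n$ at least. So for $n\ll p^2$ the set of
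well-behaved observations has to change with the current fit. The main point
of this paper is that \emph{absolute} projections avoid this difficulty. They
involve only signed sums of the matrices $\bx_\ell\bx_\ell^\top$, and one set
of good buckets then serves for every fit. The normal equations show that,
while the fit is inaccurate, the remaining buckets carry a fixed share of the
total score.

Several ingredients are borrowed. Soft reweighting and scores defined by a
matrix of trace one appear in \cite{SCV,DHL}, and \cite{SCV} relates robustness
to first absolute moments. Running a robust procedure on bucket averages to
obtain high confidence is the approach of \cite{DL,LLVZ,DKP,HLZ}. The
relaxation in Section \ref{ss:score} and the Gaussian averaging in Section
\ref{s:prob} are those of the little Grothendieck inequality \cite{Nes}, used
for robust principal components in \cite{MT}. We solve this relaxation by a
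greedy iteration of Frank--Wolfe type; compare \cite{Haz}. Our potential is
the barrier of Batson, Spielman and Srivastava \cite{BSS} in the variational
form of \cite{ALO}. Barriers were applied to sample covariance matrices in
\cite{SV}; here they also decide which buckets to leave out. Lemma
\ref{lem:lower} is a version of Oliveira's lower tail bound \cite{Oli}, which we
derive from the same potential.

\subsection{Framework}

Consider a random pair $(y,\bx)\in\re\times\re^p$ and a parameter
$\bb^*\in\re^p$ such that
\[
y=\langle\bx,\bb^*\rangle+\xi,\qquad\esp[\xi\bx]=0.
\]
The next two assumptions are implied by those of \cite{ORT}.

\begin{assumption}[Moments]\label{as:moments}
The matrices $\bfSigma:=\esp[\bx\bx^\top]$ and $\bfXi:=\esp[\xi^2\bx\bx^\top]$
are finite, and $\bfSigma$ is invertible. For some $L\ge1$ and all
$\bv\in\re^p$,
\[
\esp\langle\bx,\bv\rangle^4\le L^4\big(\esp\langle\bx,\bv\rangle^2\big)^2.
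\]
\end{assumption}

\begin{assumption}[Contamination]\label{as:contamination}
Let $\{(y_\ell,\bx_\ell)\}_{\ell=1}^{2n}$ be independent copies of $(y,\bx)$.
An adversary inspects them and replaces at most $\epsilon n$ pairs by arbitrary
ones. We observe the resulting sample
$\{(\tilde y_\ell,\tilde{\bx}_\ell)\}_{\ell=1}^{2n}$.
\end{assumption}

As in \cite{ORT}, put $\mu^2(\mbB_2):=\Vert\bfSigma^{-1}\Vert$ and
$\kappa:=\Vert\bfSigma\Vert\Vert\bfSigma^{-1}\Vert$. Running time counts
arithmetic operations, comparisons and square roots of real numbers. Numerical
constants are given only to ease verification.

\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:moments} and \ref{as:contamination} hold. Let
$\delta\in(0,1)$ and
\[
K:=\big\lceil10^3\big(p+\log(3/\delta)+\epsilon n\big)\big\rceil,
\]
and assume $n\ge2\cdot10^8L^4\kappa K$. Given only the observed sample and $K$,
Algorithm \ref{algo:master} uses $O(np^2+K^2p^3\log(2p))$ operations. With
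probability at least $1-\delta$, its output satisfies
\[
\Vert\bfSigma(\hat{\bb}-\bb^*)\Vert_2\le3000\sqrt{\Vert\bfXi\Vert K/n}.
\]
\end{theorem}

The main theorem of \cite{ORT} follows. There, $M\ge1$ is the length of a grid
built from a known upper bound on $\Vert\bfXi\Vert$, and $M=1$ is allowed only
if $\Vert\bfXi\Vert$ is known. Here $M=1$ is always allowed.

\begin{corollary}[Theorem 1.1 of \cite{ORT}]\label{cor:ORT}
Suppose Assumptions \ref{as:moments} and \ref{as:contamination} hold. Let
$\delta\in(0,1)$, $M\ge1$ and $\sfC:=10^{12}$, and assume
\[
n\ge\sfC L^4\kappa^2\max\{p\log p,\ \log(\sfC M/\delta)\},
\qquad
\epsilon\le\frac{1}{\sfC L^4\kappa^2}.
\]
A polynomial-time algorithm, given the observed sample, $\delta$ and
$\epsilon$, returns $\hat{\bb}$ such that, with probability at least $1-\delta$,
\[
\Vert\hat{\bb}-\bb^*\Vert_2\lesssim\mu^2(\mbB_2)\Vert\bfXi\Vert^{1/2}
\left(\frac pn+\frac{1+\log M+\log(1/\delta)}{n}+\epsilon\right)^{1/2}.
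\]
\end{corollary}

Both statements are proved in Section \ref{s:master}.

\section{Notation}

We write $[K]:=\{1,\ldots,K\}$, $G^c:=[K]\setminus G$ and $s_+:=\max\{s,0\}$.
The symbol $\lesssim$ hides an absolute constant. For symmetric $p\times p$
matrices, $\Vert\cdot\Vert$ is the operator norm, $\lmax$ the largest
eigenvalue, $\preceq$ the semidefinite order and $\bfI$ the identity. For
$\bfM\succeq0$, define the seminorm
$\Vert\ba\Vert_{\bfM}:=(\ba^\top\bfM\ba)^{1/2}$. Let
\[
\calM:=\{\bfM\succeq0:\tr\bfM=1\}.
\]
If $\bfM\in\calM$, then $\bfM\preceq\bfI$, so
$\Vert\ba\Vert_{\bfM}\le\Vert\ba\Vert_2$. If $\bv$ is a unit vector, then
$\bv\bv^\top\in\calM$ and $\Vert\ba\Vert_{\bv\bv^\top}=|\langle\ba,\bv\rangle|$.

\section{Concentration bounds}

We need two bounds, both proved in the Appendix. The first controls a sum of
heavy-tailed matrices from above once a few terms are left out. The second
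controls a sum of rank-one matrices from below with no term left out.

\begin{lemma}[Upper bound on a large subset]\label{lem:upper}
Let $\beta>0$ and $K\ge2p$. Let $\bfD_1,\ldots,\bfD_K$ be independent random
symmetric $p\times p$ matrices, each of which satisfies one of the following:
\begin{itemize}
\item[\rm (i)] $\esp(\bu^\top\bfD_k\bv)^2\le\beta$ for all unit vectors
$\bu,\bv$;
\item[\rm (ii)] $\bfD_k$ has the form $\ba_k\ba_k^\top$ and
$\esp\bfD_k\preceq\beta\bfI$.
\end{itemize}
With probability at least $1-e^{-\beta K}$, there is $G\subset[K]$ with
\[
|G^c|\le20\beta K\qquad\text{and}\qquad\sum_{k\in G}\bfD_k\preceq2K\bfI.
\]
\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lower}
Let $\bu_1,\ldots,\bu_m$ be independent random vectors in $\re^p$ with
$\esp[\bu_\ell\bu_\ell^\top]=\bfI$ and $\esp\langle\bu_\ell,\bv\rangle^4\le L^4$
for all unit vectors $\bv$. For every $\theta>0$,
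\[
\esp\exp\lmax\Big(\theta\sum_{\ell=1}^m(\bfI-\bu_\ell\bu_\ell^\top)\Big)
\le\exp\big(2p+3m\theta^2L^4\big).
\]
\end{lemma}

\section{Bucketing \& probabilistic arguments}\label{s:prob}

\begin{tcolorbox}
\begin{setup}\label{setup}
Assume the hypotheses of Theorem \ref{thm:main}. Fix disjoint buckets
$B_1,\ldots,B_K\subset[2n]$ of common size $B:=\lfloor2n/K\rfloor\ge n/K$, and
ignore any remaining indices. For $\bb\in\re^p$, let
\[
\tilde{\bz}_k(\bb):=\frac1B\sum_{\ell\in B_k}
\big(\tilde y_\ell-\langle\tilde{\bx}_\ell,\bb\rangle\big)\tilde{\bx}_\ell,
\qquad
\bg(\bb):=\bfSigma(\bb^*-\bb).
\]
Let $\bz_k(\bb)$ be the same average over the clean sample, so that
$\esp\bz_k(\bb)=\bg(\bb)$. Finally, put $r:=57\sqrt{\Vert\bfXi\Vert K/n}$.
\end{setup}
\end{tcolorbox}

The following is the only property of the data that the algorithm relies on.
The set $G$ does not depend on $\bb$ or $\bfM$.

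\begin{proposition}[Good buckets]\label{prop:good}
With probability at least $1-\delta$, there is $G\subset[K]$ with
$|G^c|\le K/16$ such that, for all $\bb\in\re^p$ and $\bfM\in\calM$,
\begin{equation}\label{eq:good}
\frac1K\sum_{k\in G}\Vert\tilde{\bz}_k(\bb)-\bg(\bb)\Vert_{\bfM}
\le r+\frac{\Vert\bg(\bb)\Vert_2}{48}.
\end{equation}
\end{proposition}

\begin{proof}
Let $\beta:=10^{-3}$, so that $p$, $\log(3/\delta)$ and $\epsilon n$ are each
at most $\beta K$. Put
\[
\bu_\ell:=\bfSigma^{-1/2}\bx_\ell,\qquad
\theta:=\frac{1}{L^2}\sqrt{\frac{\beta}{B}},\qquad
\bfD_k:=\theta\sum_{\ell\in B_k}(\bu_\ell\bu_\ell^\top-\bfI).
\]
Then
\begin{equation}\label{eq:split}
\bz_k(\bb)-\bg(\bb)=\bz_k(\bb^*)
+\frac{L^2}{\sqrt{\beta B}}\,\bfSigma^{1/2}\bfD_k\bfSigma^{-1/2}\bg(\bb).
\end{equation}
We use three events, each of probability at least $1-e^{-\beta K}\ge1-\delta/3$.

\smallskip
\underline{STEP 1: the multiplier term.} We have
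$\esp[\bz_k(\bb^*)\bz_k(\bb^*)^\top]=\bfXi/B$. Apply Lemma \ref{lem:upper}(ii)
to $\ba_k:=(\beta B/\Vert\bfXi\Vert)^{1/2}\bz_k(\bb^*)$, and then the
Cauchy--Schwarz inequality. On the first event, there is $G_1$ with
$|G_1^c|\le20\beta K$ and
\begin{equation}\label{eq:multiplier}
\frac1K\sum_{k\in G_1}|\langle\bz_k(\bb^*),\bv\rangle|
\le\sqrt{\frac{2\Vert\bfXi\Vert}{\beta B}}\,\Vert\bv\Vert_2
\qquad\text{for all }\bv.
\end{equation}
(If $\bfXi=0$, this holds almost surely with $G_1=[K]$.)

\smallskip
\underline{STEP 2: the product term.} For unit $\bu,\bv$, the variable
$\bu^\top\bfD_k\bv$ is a sum of $B$ independent centered terms, each of
variance at most $\theta^2L^4=\beta/B$. So Lemma \ref{lem:upper}(i) applies. On
the second event, there is $G_2$ with $|G_2^c|\le20\beta K$ and
$\sum_{k\in G_2}\bfD_k\preceq2K\bfI$.

The third event is that $-\sum_{k\in J}\bfD_k\preceq2K\bfI$ for every
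$J\subset[K]$. By Lemma \ref{lem:lower}, Markov's inequality and a union bound,
it fails with probability at most $2^Ke^{2p+3\beta K-2K}\le e^{-\beta K}$.

On these two events, take any signs $s\in\{-1,1\}^{G_2}$ and let
$J:=\{k:s_k=-1\}$. Then
\[
\sum_{k\in G_2}s_k\bfD_k=\sum_{k\in G_2}\bfD_k-2\sum_{k\in J}\bfD_k
\preceq6K\bfI.
\]
The same holds for $-s$, so this matrix has norm at most $6K$. Choosing $s_k$
to be the sign of $\bu^\top\bfD_k\bv$ gives
\begin{equation}\label{eq:product}
\frac1K\sum_{k\in G_2}|\bu^\top\bfD_k\bv|\le6\Vert\bu\Vert_2\Vert\bv\Vert_2
\qquad\text{for all }\bu,\bv.
\end{equation}

\smallskip
\underline{STEP 3: averaging over directions.} Let $G$ consist of the
uncorrupted buckets in $G_1\cap G_2$. Then $|G^c|\le41\beta K\le K/16$. By
\eqref{eq:split}--\eqref{eq:product}, for all $\bb$ and $\bv$,
\[
\frac1K\sum_{k\in G}|\langle\tilde{\bz}_k(\bb)-\bg(\bb),\bv\rangle|
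\le\frac{\sqrt{2\Vert\bfXi\Vert}+6L^2\sqrt\kappa\,\Vert\bg(\bb)\Vert_2}
{\sqrt{\beta B}}\,\Vert\bv\Vert_2.
\]
Average this over $\bv\sim N(0,\bfM)$, for which
$\esp|\langle\ba,\bv\rangle|=\sqrt{2/\pi}\,\Vert\ba\Vert_{\bfM}$ and
$\esp\Vert\bv\Vert_2\le1$. The left side of \eqref{eq:good} is therefore at most
\[
\sqrt{\frac{\pi\Vert\bfXi\Vert}{\beta B}}
+\sqrt{\frac{18\pi L^4\kappa}{\beta B}}\,\Vert\bg(\bb)\Vert_2.
\]
Since $B\ge n/K\ge2\cdot10^8L^4\kappa$, this proves \eqref{eq:good}.
\end{proof}

\section{Scoring \& deterministic arguments}

\subsection{Computing the scores}\label{ss:score}

Given vectors $\ba_1,\ldots,\ba_K$, we would like a unit vector $\bv$ that
maximizes $\sum_k|\langle\ba_k,\bv\rangle|$. A matrix in $\calM$ serves equally
well in \eqref{eq:good}, and a good one can be found greedily.

\begin{algorithm}[H]
\caption{$\Score(\ba_1,\ldots,\ba_K)$}\label{algo:score}
\begin{algorithmic}[1]
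\STATE Discard the zero vectors. If no vector is left, return $\bfI/p$.
\STATE Set $\bfM_0:=\bfI$ and $d:=\lceil10\log(2p)\rceil$.
\FOR{$t=0,\ldots,4p-1$}
\STATE Set $\bfW_t:=\sum_k\ba_k\ba_k^\top/\Vert\ba_k\Vert_{\bfM_t}$, \
$\bfP_t:=\bfW_t^d/\tr(\bfW_t^d)$ \ and \ $\bfM_{t+1}:=\bfM_t+\bfP_t$.
\ENDFOR
\RETURN $\bfM:=\bfM_{4p}/(5p)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Approximation ratio]\label{lem:score}
The output $\bfM$ belongs to $\calM$ and satisfies
\[
\sum_k\Vert\ba_k\Vert_{\bfM}\ge\frac34\sigma,
\qquad\text{where}\quad
\sigma:=\max_{\Vert\bv\Vert_2=1}\sum_k|\langle\ba_k,\bv\rangle|.
\]
\end{lemma}

\begin{proof}
We may assume that all $\ba_k$ are nonzero. Each $\bfP_t$ lies in $\calM$, so
$\tr\bfM_{4p}=5p$ and $\bfM\in\calM$. Let $F_t:=\sum_k\Vert\ba_k\Vert_{\bfM_t}$.
The Cauchy--Schwarz inequality gives $\sigma^2\le F_t\Vert\bfW_t\Vert$.
H\"older's inequality gives
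$\tr\bfW_t^d\le p^{1/(d+1)}(\tr\bfW_t^{d+1})^{d/(d+1)}$. Hence
\[
\tr(\bfP_t\bfW_t)\ge p^{-1/(d+1)}\Vert\bfW_t\Vert\ge0.9\,\sigma^2/F_t.
\]
Since $\bfP_t\preceq\bfI\preceq\bfM_t$, and $\sqrt{1+s}\ge1+0.4s$ for
$s\in[0,1]$,
\[
F_{t+1}\ge F_t+0.4\sum_k\frac{\ba_k^\top\bfP_t\ba_k}{\Vert\ba_k\Vert_{\bfM_t}}
=F_t+0.4\tr(\bfP_t\bfW_t)\ge F_t+0.36\,\frac{\sigma^2}{F_t}.
\]
Thus $F_{t+1}^2\ge F_t^2+0.72\,\sigma^2$, and
$F_{4p}^2/(5p)\ge0.576\,\sigma^2\ge(3\sigma/4)^2$.
\end{proof}

\subsection{The scores at a least-squares fit}

At a weighted least-squares fit, a small total score certifies accuracy. A
large one must come in good part from buckets outside $G$.

\begin{lemma}[Certificate \& progress]\label{lem:round}
Let $G$ be as in Proposition \ref{prop:good}. Suppose that $w\in[0,1]^K$ and
$\bb\in\re^p$ satisfy $\sum_kw_k\ge3K/4$ and $\sum_kw_k\tilde{\bz}_k(\bb)=0$.
Let $\bfM:=\Score(w_1\tilde{\bz}_1(\bb),\ldots,w_K\tilde{\bz}_K(\bb))$ and
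\[
\tau_k:=\Vert\tilde{\bz}_k(\bb)\Vert_{\bfM},\qquad
S:=\frac1K\sum_{k\in[K]}w_k\tau_k,\qquad
S_G:=\frac1K\sum_{k\in G}w_k\tau_k.
\]
Then:
\begin{itemize}
\item[\rm (a)] $\Vert\bg(\bb)\Vert_2\le S+\frac32r$;
\item[\rm (b)] if $S>50r$, then $S_G\le\frac34S$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $g:=\Vert\bg(\bb)\Vert_2$, $\eta:=r+g/48$ and
$\omega:=\frac1K\sum_{k\in G}w_k\ge\frac{11}{16}$. Take a unit vector $\bv$ with
$\langle\bg(\bb),\bv\rangle=g$. The numbers
$w_k\langle\tilde{\bz}_k(\bb),\bv\rangle$ sum to zero, so the sum of their
absolute values is at least twice their sum over $G$. Lemma \ref{lem:score},
followed by \eqref{eq:good} for the matrix $\bv\bv^\top$, gives
\begin{equation}\label{eq:balance}
S\ge\frac34\cdot\frac2K\sum_{k\in G}w_k\langle\tilde{\bz}_k(\bb),\bv\rangle
\ge\frac32(\omega g-\eta).
\end{equation}
As $\omega-\frac1{48}\ge\frac23$, this proves (a).

Next, $\tau_k\le g+\Vert\tilde{\bz}_k(\bb)-\bg(\bb)\Vert_{\bfM}$. Using
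\eqref{eq:good}, \eqref{eq:balance} and (a) in turn,
\[
S_G\le\omega g+\eta\le\frac23S+2\eta\le\frac{17}{24}S+\frac{33}{16}r.
\]
If $S>50r$, then $\frac{33}{16}r\le\frac1{24}S$, which proves (b).
\end{proof}

\section{Master algorithm}\label{s:master}

The estimator lowers the weights in proportion to the scores until more than a
quarter of the total weight is gone. It returns the fit with the least total
score, so it never needs to know $r$.

\begin{algorithm}[H]
\caption{\texttt{First-Moment-Filter}}\label{algo:master}
\textbf{Input}: sample $\{(\tilde y_\ell,\tilde{\bx}_\ell)\}_{\ell=1}^{2n}$ and
number of buckets $K$.\qquad\textbf{Output}: $\hat{\bb}$.
\begin{algorithmic}[1]
\STATE Form the buckets of Set-up \ref{setup} and set $w_k:=1$ for all
$k\in[K]$.
\WHILE{$\sum_kw_k\ge3K/4$}
\STATE Let $\bb$ be any minimizer of
$\sum_kw_k\sum_{\ell\in B_k}(\tilde y_\ell-\langle\tilde{\bx}_\ell,\bb\rangle)^2$.
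\STATE Set $\bfM:=\Score(w_1\tilde{\bz}_1(\bb),\ldots,w_K\tilde{\bz}_K(\bb))$.
\STATE Set $\tau_k:=\Vert\tilde{\bz}_k(\bb)\Vert_{\bfM}$ for all $k$, and
$S:=\frac1K\sum_kw_k\tau_k$.
\STATE Record the pair $(\bb,S)$. If $S=0$, leave the loop.
\STATE Set $\tau_{\max}:=\max\{\tau_k:w_k>0\}$, and
$w_k\leftarrow w_k(1-\tau_k/\tau_{\max})$ for all $k$.
\ENDWHILE
\RETURN a recorded $\bb$ with the least value of $S$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The weights stay in $[0,1]$, and each update sets a positive weight to zero for
good. So the loop ends within $K$ rounds. The matrices
$\sum_{\ell\in B_k}\tilde{\bx}_\ell\tilde{\bx}_\ell^\top$ and the vectors
$\sum_{\ell\in B_k}\tilde y_\ell\tilde{\bx}_\ell$ are computed once, in
$O(np^2)$ operations. The cost of a round is then dominated by the $4p$ steps
of Algorithm \ref{algo:score}, each of which takes $O(Kp^2+dp^3)$ operations.
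Since $p\le K$, the operation count follows.

Now work on the event of Proposition \ref{prop:good}. In every round the normal
equations read $\sum_kw_k\tilde{\bz}_k(\bb)=0$, so Lemma \ref{lem:round} applies.

Suppose that every recorded $S$ exceeds $50r$. An update takes the weight
$w_k\tau_k/\tau_{\max}$ from bucket $k$. By Lemma \ref{lem:round}(b), at least a
quarter of the weight taken in each round comes from $G^c$. The total weight
ever taken is thus at most $4|G^c|\le K/4$. Hence $\sum_kw_k\ge3K/4$ and $S>0$
throughout, and the loop never ends. This is a contradiction.

The returned fit therefore has $S\le50r$, and Lemma \ref{lem:round}(a) gives
\[
\Vert\bfSigma(\hat{\bb}-\bb^*)\Vert_2\le52r\le3000\sqrt{\Vert\bfXi\Vert K/n}.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ORT}]
We have $K\le1001(p+\log(3/\delta)+\epsilon n)$. Since $p\le1+p\log p$ and
$1\le\log(3/\delta)\le\log(\sfC M/\delta)$, the hypotheses give
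\[
K\le1001\big(p\log p+2\log(\sfC M/\delta)+\epsilon n\big)
\le\frac{4004\,n}{\sfC L^4\kappa^2}\le\frac{n}{2\cdot10^8L^4\kappa}.
\]
So Theorem \ref{thm:main} applies. The claim follows from the first bound on
$K$ and the inequality
$\Vert\hat{\bb}-\bb^*\Vert_2\le\mu^2(\mbB_2)\Vert\bfSigma(\hat{\bb}-\bb^*)\Vert_2$.
\end{proof}

\section{Appendix}

For a symmetric $p\times p$ matrix $\bfA$, define
\[
\Phi(\bfA):=\min_{t>\lmax(\bfA)}\Big\{t+p\tr\big[(t\bfI-\bfA)^{-1}\big]\Big\}.
\]
The function of $t$ is strictly convex and tends to infinity at both ends of
its domain, so it has a unique minimizer. Directly from the definition,
$\Phi$ is nondecreasing for $\preceq$, and
\[
\Phi(\bfA)\ge\lmax(\bfA),\qquad\Phi(0)=2p,\qquad
\Phi(\bfA+\theta\bfI)=\Phi(\bfA)+\theta.
\]

\begin{lemma}[One step of the potential]\label{lem:potential}
For each symmetric $\bfA$ there are commuting matrices $\bfQ,\bfR\succeq0$,
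with $\tr\bfQ=1$ and $\tr\bfR\le1$, such that
\[
\Phi(\bfA+\bfD)\le\Phi(\bfA)+\tr(\bfQ\bfD)+2\tr(\bfQ\bfD\bfR\bfD)
\]
for every symmetric $\bfD$ with $\bfR^{1/2}\bfD\bfR^{1/2}\preceq\frac12\bfI$.
\end{lemma}

\begin{proof}
Let $t$ be the minimizer for $\bfA$. Put $\bfR:=(t\bfI-\bfA)^{-1}$ and
$\bfQ:=p\bfR^2$. The first-order condition says that $\tr\bfQ=1$, and so
$\tr\bfR\le(p\tr\bfR^2)^{1/2}=1$. Let $\bfY:=\bfR^{1/2}\bfD\bfR^{1/2}$. The
matrix $t\bfI-\bfA-\bfD=\bfR^{-1/2}(\bfI-\bfY)\bfR^{-1/2}$ is positive definite,
so the same $t$ is admissible for $\bfA+\bfD$. Since $(1-s)^{-1}\le1+s+2s^2$ for
all $s\le\frac12$,
\[
(t\bfI-\bfA-\bfD)^{-1}\preceq\bfR^{1/2}(\bfI+\bfY+2\bfY^2)\bfR^{1/2}
=\bfR+\bfR\bfD\bfR+2\bfR\bfD\bfR\bfD\bfR.
\]
Take traces, multiply by $p$ and add $t$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:upper}}

Start from $\bfA=0$ and go through $k=1,\ldots,K$. If
$\Phi(\bfA+\bfD_k)\le\Phi(\bfA)+1$, put $k$ in $G$ and add $\bfD_k$ to $\bfA$.
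Otherwise reject $k$. At the end,
\[
\lmax\Big(\sum_{k\in G}\bfD_k\Big)\le\Phi(0)+K\le2K.
\]

It remains to count the rejections. Condition on $\bfD_1,\ldots,\bfD_{k-1}$,
which fixes $\bfA$, $\bfQ$ and $\bfR$, and write $\bfD:=\bfD_k$. Consider
\[
T_1:=\tr(\bfR\bfD\bfR\bfD),\qquad T_2:=\tr(\bfQ\bfD\bfR\bfD),\qquad
T_3:=\big(\tr(\bfQ\bfD)\big)^2.
\]
Note that $\Vert\bfR^{1/2}\bfD\bfR^{1/2}\Vert^2\le T_1$. By Lemma
\ref{lem:potential}, $k$ is accepted whenever $T_1,T_2,T_3\le\frac14$.

In case (i), use an orthonormal basis in which $\bfQ$ and $\bfR$ are diagonal,
with entries $q_i$ and $\rho_i$. Then
\[
T_1=\sum_{i,j}\rho_i\rho_jD_{ij}^2,\qquad
T_2=\sum_{i,j}q_i\rho_jD_{ij}^2,\qquad
T_3\le\sum_iq_iD_{ii}^2.
\]
Each has mean at most $\beta$, so each exceeds $\frac14$ with probability at
most $4\beta$. In case (ii), $(T_1,T_2,T_3)=(Z^2,XZ,X^2)$, where
$X:=\ba_k^\top\bfQ\ba_k$ and $Z:=\ba_k^\top\bfR\ba_k$. Both $X$ and $Z$ have
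mean at most $\beta$, so each exceeds $\frac12$ with probability at most
$2\beta$.

In either case, $k$ is rejected with conditional probability at most $12\beta$.
Hence $\esp\,2^{|G^c|}\le(1+12\beta)^K$, and
\[
\prob(|G^c|>20\beta K)\le e^{12\beta K}2^{-20\beta K}\le e^{-\beta K}.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:lower}}

Fix a symmetric $\bfA$, with $\bfQ,\bfR$ as in Lemma \ref{lem:potential}, and
let $\bu$ be one of the vectors $\bu_\ell$. Put $X:=\theta\bu^\top\bfQ\bu$ and
$Z:=\theta\bu^\top\bfR\bu$. Then $\esp X=\theta$. Diagonalizing $\bfQ$ and
$\bfR$ and using Minkowski's inequality gives $\esp X^2\le\theta^2L^4$ and
$\esp Z^2\le\theta^2L^4$, hence also $\esp[XZ]\le\theta^2L^4$.

Lemma \ref{lem:potential} applies to $\bfD=-\theta\bu\bu^\top\preceq0$. Together
with the monotonicity of $\Phi$, it gives
\[
\Phi(\bfA-\theta\bu\bu^\top)-\Phi(\bfA)\le-(X-2XZ)_+.
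\]
Now $X-2XZ\le(X-2XZ)_+\le X$, and $e^{-s}\le1-s+s^2/2$ for $s\ge0$. Therefore
\[
\esp\,e^{\Phi(\bfA+\theta(\bfI-\bu\bu^\top))-\Phi(\bfA)}
\le e^\theta\,\esp\Big[1-X+2XZ+\frac{X^2}{2}\Big]
\le e^\theta\big(1-\theta+3\theta^2L^4\big)\le e^{3\theta^2L^4}.
\]
Apply this conditionally to the $m$ summands in turn. The lemma follows from
$\Phi(0)=2p$ and $\lmax\le\Phi$.\qed

\begin{thebibliography}{99}\small

\bibitem{ABCS} D.~Adil, J.~B{\l}asiok, H.~Chen and D.~N. Sridharan.
On efficient robust regression with subquadratic samples.
arXiv:2605.18042, 2026.

\bibitem{ALO} Z.~Allen-Zhu, Z.~Liao and L.~Orecchia.
Spectral sparsification and regret minimization beyond matrix multiplicative
updates. In \emph{STOC}, 2015.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava.
Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.} 41, 2012.

\bibitem{CATJFB} Y.~Cherapanamjeri, E.~Aras, N.~Tripuraneni, M.~I. Jordan,
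N.~Flammarion and P.~L. Bartlett.
Optimal robust linear regression in nearly linear time. arXiv:2007.08137, 2020.

\bibitem{Dep} J.~Depersin.
A spectral algorithm for robust regression with subgaussian rates.
arXiv:2007.06072, 2020.

\bibitem{DL} J.~Depersin and G.~Lecu\'e.
Robust sub-Gaussian estimation of a mean vector in nearly linear time.
\emph{Ann. Statist.} 50, 2022.

\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra and
A.~Stewart. Robust estimators in high dimensions without the computational
intractability. In \emph{FOCS}, 2016.

\bibitem{Sever} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, J.~Steinhardt
and A.~Stewart. Sever: a robust meta-algorithm for stochastic optimization.
In \emph{ICML}, 2019.

\bibitem{DKP} I.~Diakonikolas, D.~M. Kane and A.~Pensia.
Outlier robust mean estimation with subgaussian rates via stability.
In \emph{NeurIPS}, 2020.

\bibitem{DHL} Y.~Dong, S.~B. Hopkins and J.~Li.
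Quantum entropy scoring for fast robust mean estimation and improved outlier
detection. In \emph{NeurIPS}, 2019.

\bibitem{Haz} E.~Hazan.
Sparse approximate solutions to semidefinite programs. In \emph{LATIN}, 2008.

\bibitem{HLZ} S.~B. Hopkins, J.~Li and F.~Zhang.
Robust and heavy-tailed mean estimation made simple, via regret minimization.
In \emph{NeurIPS}, 2020.

\bibitem{JLST} A.~Jambulapati, J.~Li, T.~Schramm and K.~Tian.
Robust regression revisited: acceleration and improved estimation rates.
In \emph{NeurIPS}, 2021.

\bibitem{LRV} K.~A. Lai, A.~B. Rao and S.~Vempala.
Agnostic estimation of mean and covariance. In \emph{FOCS}, 2016.

\bibitem{LLVZ} Z.~Lei, K.~Luh, P.~Venkat and F.~Zhang.
A fast spectral algorithm for mean estimation with sub-Gaussian rates.
In \emph{COLT}, 2020.

\bibitem{MT} M.~McCoy and J.~A. Tropp.
Two proposals for robust PCA using semidefinite programming.
\emph{Electron. J. Stat.} 5:1123--1160, 2011.

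\bibitem{Nes} Yu.~Nesterov.
Semidefinite relaxation and nonconvex quadratic optimization.
\emph{Optim. Methods Softw.} 9, 1998.

\bibitem{Oli} R.~I. Oliveira.
The lower tail of random quadratic forms with applications to ordinary least
squares. \emph{Probab. Theory Related Fields} 166, 2016.

\bibitem{ORT} R.~I. Oliveira, Z.~F. Rico and P.~Thompson.
A spectral least-squares-type method for heavy-tailed corrupted regression with
unknown covariance \& heterogeneous noise. arXiv:2209.02856, 2022.

\bibitem{PSBR} A.~Prasad, A.~S. Suggala, S.~Balakrishnan and P.~Ravikumar.
Robust estimation via robust gradient estimation.
\emph{J. R. Stat. Soc. Ser. B} 82, 2020.

\bibitem{SV} N.~Srivastava and R.~Vershynin.
Covariance estimation for distributions with $2+\varepsilon$ moments.
\emph{Ann. Probab.} 41, 2013.

\bibitem{SCV} J.~Steinhardt, M.~Charikar and G.~Valiant.
Resilience: a criterion for learning in the presence of arbitrary outliers.
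In \emph{ITCS}, 2018.

\end{thebibliography}
\end{document}
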